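\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{E}}
\newcommand{\el}{\mathfrak{e}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Three Rates of Smoothed Regret for Contextual Bandits with General Payoff Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Three Rates of Smoothed Regret for Contextual Bandits}
\institute{}
\maketitle

\begin{abstract}
We study contextual bandits in which contexts are i.i.d.\ from an arbitrary distribution and expected rewards lie in a general function class. We make no gap, margin or eigenvalue assumption. Instead, a single random number from $[0,\sigma]$ is added to the payoff of each arm before play begins. We give an algorithm with regret
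$\min\{\el/\sigma,\ \sqrt{\st/\sigma}\,T^{1/4},\ \sqrt{T/\sigma}\}$,
where $\el$ is the eluder dimension of the class and $\st$ its star number, up to a factor polynomial in the number of arms, $\log T$ and the metric entropy. Conversely, for classes closed under shifting and shrinking, and allowing known context-dependent costs, an infinite eluder dimension forces regret $\Omega(T^{1/4})$ and an infinite star number forces $\Omega(\sqrt T)$. When rewards depend on membership in an unknown set from a VC class, the classification is complete: the optimal regret is polylogarithmic, $\tilde\Theta(T^{1/4})$ or $\tilde\Theta(\sqrt T)$.

\medskip\noindent\textbf{Keywords:} Contextual Bandits, Smoothed Analysis, Eluder Dimension, Star Number
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, plays one of $K$ arms, and observes the reward of that arm only. For parametric reward models, the worst-case regret after $T$ rounds is of order $\sqrt T$. It becomes logarithmic if, in every context, the best arm beats the others by a fixed gap.

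Bento, Ioannidis, Muthukrishnan and Yan~\cite{bento} prove such a logarithmic bound for i.i.d.\ contexts and a separate linear model for each arm. Their bound depends on the gap and on an eigenvalue of the context covariance. They argue, by drawing the parameters at random, that instances on which these quantities are bad are pathological. They close by asking what can be done for richer payoff models.

This raises a basic question: \emph{for which payoff models is logarithmic regret typical?} It cannot be settled by estimating the gap. When there are many contexts, some of them lie very near a decision boundary even if the parameters are random. We therefore analyze the regret on a perturbed instance directly. An adversary chooses the context distribution and the payoffs, and nature then adds one random offset to each arm. The following examples turn out to behave in three different ways.

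\medskip\noindent{\bf Example 1.} {\em (Renting Machines)}
The value of running a job on a machine is an unknown linear or generalized linear function of the job's attributes. The machine charges a known fee, which has not been tuned precisely to create ties. \hfill$\square$

\medskip\noindent{\bf Example 2.} {\em (Biomarker Thresholds)}
A treatment has one success rate for patients in whom some biomarker exceeds a threshold, and another rate for the rest. The biomarker (one of $d$), the threshold and the rates are unknown. The cost of treating each patient is known. \hfill$\square$

\medskip\noindent{\bf Example 3.} {\em (Audience Segments)}
An advertisement has one click rate for users whose score lies in an unknown interval, and another rate outside it. Each impression has a known price. \hfill$\square$

\medskip
Up to logarithmic factors, the optimal regret grows as $T^0$, $T^{1/4}$ and $T^{1/2}$ in these examples. Our contributions are the following.
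\begin{itemize}
\item We bound the smoothed regret for every function class and every context distribution, in terms of the eluder dimension, the star number and the metric entropy. The bound is polylogarithmic whenever the eluder dimension and the entropy are.
\item We show that a small star number gives regret $\tilde O(T^{1/4})$, below the $T^{1/3}$ that gap-based arguments yield.
\item We prove lower bounds showing that both dimensions are needed. They give a trichotomy for all VC classes of subgroups, and the rate $\sqrt{d/\sigma}\,T^{1/4}$ for Example~2.
\end{itemize}

The proofs rest on one observation. As the offset of an arm increases, contexts enter the region where that arm is optimal, and they never leave it. The offset thus acts as the clock of a fictitious online learning problem, in which contexts arrive in adversarial order. The real learner faces one random instant of that problem. This is why the eluder dimension, usually associated with adversarial contexts, matters here although contexts are i.i.d. It also lets us run an exponential-weights potential argument along the offset, which is the source of the exponent $1/4$.

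Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:main} gives the algorithm and the results, which are proved in Sections~\ref{sec:upper}--\ref{sec:sub}. Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

For linear payoffs with a uniform gap, (poly)logarithmic regret is obtained in~\cite{abbasi,bento}. Zhang et al.~\cite{zhang} obtain expected regret logarithmic in $T$ and polynomial in the dimension without assuming i.i.d.\ contexts. Goldenshluger and Zeevi~\cite{gz} replace the gap by a margin condition together with a diversity condition on the contexts. These are assumptions on the instance, and we make none of them.

Lai~\cite{lai} showed that, without contexts, regret averaged over a smooth prior is of order $\log^2T$. Atsidakou et al.~\cite{atsidakou} give finite-time versions. Their bound for linear bandits concerns a fixed action set and involves the expected inverse of the minimum gap. Smoothed analysis~\cite{st} was applied to linear contextual bandits by Kannan et al.~\cite{kannan} and Raghavan et al.~\cite{raghavan}, who prove bounds of $\tilde O(\sqrt T)$ and, in a Bayesian setting, $\tilde O(T^{1/3})$. They perturb every context afresh. We leave the contexts alone and perturb $K$ numbers once.

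For general classes, reductions to regression achieve regret $\tilde O(\sqrt{KT\log|\F|})$ \cite{squarecb,falcon}. The eluder dimension is due to Russo and Van Roy~\cite{rvr}, and the star number to Hanneke and Yang~\cite{hy}; see~\cite{lkfs,hanneke} for relations between them. The work closest to ours is that of Foster, Rakhlin, Simchi-Levi and Xu~\cite{frsx}, whose real-valued versions of the two dimensions we use. Under a uniform gap, they show that the star number governs logarithmic regret for i.i.d.\ contexts, and the eluder dimension does so for adversarial contexts. Smoothed instances behave differently. A finite star number is no longer enough for logarithmic regret, and an intermediate rate appears.

Several ingredients of our algorithm are known. Its first phase is regression-based elimination, as in Foster et al.~\cite{regcb}. As in~\cite{lz,bento}, rewards seen during exploitation are discarded. The second phase is an exponential mechanism~\cite{mt}, which we analyze with the log-partition potential of exponential weights~\cite{vovk}. The fact that decision regret, averaged over a threshold, behaves like squared error goes back to Schervish~\cite{schervish}. That fact concerns a predictor chosen independently of the threshold, and our main difficulty is that a bandit learner has no such predictor. The lower bounds use the usual change of measure~\cite{ls}.

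\section{Model}\label{sec:model}

\paragraph{Contexts.} The contexts $x_1,\dots,x_T$, with $T\ge2$, are i.i.d.\ from an unknown distribution $\D$ on a set $\X$. We take $\X$ countable to avoid questions of measurability. We write $\|v\|^2=\E_{x\sim\D}\,v(x)^2$.

\paragraph{Arms and Payoffs.} There are $K\ge2$ arms and a known class $\F$ of functions from $\X$ to $[0,1]$. After seeing $x_t$, the learner plays an arm $a_t$ and observes a reward $r_t\in[0,1]$. The reward is drawn, independently of the past, from a distribution determined by $(x_t,a_t)$ with mean $f_{a_t}(x_t)$. The functions $f_a\in\F$ are unknown. Playing $a$ at $x$ also has a known real cost $c_a(x)$, which may be zero. The \emph{payoff} and the \emph{margin} of arm $a$ are
\[
\mu_a=f_a-c_a,\qquad z_a=\mu_a-\max_{a'\ne a}\mu_{a'} .
\]
Its \emph{gap} is $\max\{0,-z_a\}$.

\paragraph{Smoothing.} An adversary fixes $\D$, functions $f^\circ_a\in\F$ and costs $c_a^\circ$. Independent offsets $b_1,\dots,b_K$ are then drawn uniformly from $[0,\sigma]$, where $0<\sigma\le1$, and
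\[
\mu_a=f_a^\circ-c_a^\circ+b_a .
\]
In the \emph{visible} model the offset is part of the cost: $f_a=f_a^\circ$ and $c_a=c_a^\circ-b_a$. In the \emph{hidden} model it is part of the unknown reward: $f_a=f_a^\circ+b_a$ and $c_a=c_a^\circ$. In that case we require $f_a^\circ+u\in\F$ for all $u\in[0,\sigma]$. Our theorems hold in both models. Put $\Fb=\F$ in the visible model and $\Fb=\{g+u:g\in\F,\ |u|\le1\}$ in the hidden one.

\paragraph{Regret.} The smoothed regret is
\[
R(T)=\E\sum_{t=1}^T\Big(\max_a\mu_a(x_t)-\mu_{a_t}(x_t)\Big),
\]
where the expectation includes the offsets. Let $R^*(T)$ be the infimum over policies of the supremum of $R(T)$ over the adversary's choices.

\paragraph{Complexity of the Class.} Let $\cN$ be the least integer with the following property: on any $2T$ contexts, $\F$ is covered to accuracy $1/T$ in the maximum norm by $\cN$ of its members. Set
\[
L=1+\log(KT\cN).
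\]
For the usual parametric classes and for VC classes, $L=O(\log (KT))$.

\begin{definition}\label{def:dim}
Let $\mathcal C$ be a class of real functions on $\X$ and let $\gamma>0$. Pairs $(x_i,g_i)\in\X\times\mathcal C$, $i\le n$, form an \emph{eluder sequence} at scale $\gamma$ if there are $f\in\mathcal C$ and $\eps\ge\gamma$ such that, for every $i$,
\begin{equation}\label{eq:dim}
|g_i(x_i)-f(x_i)|>\eps,\qquad \sum_{j<i}\big(g_i(x_j)-f(x_j)\big)^2\le\eps^2 .
\end{equation}
They form a \emph{star} if this holds with the sum taken over all $j\neq i$. The \emph{eluder dimension} $\el(\mathcal C,\gamma)$ and the \emph{star number} $\st(\mathcal C,\gamma)$ are the suprema of the respective lengths $n$.
\end{definition}

Both properties pass to subsequences and force the $x_i$ to be distinct. Every star is an eluder sequence. We abbreviate
\[
\el=\max\{1,\el(\Fb,1/(2T))\},\qquad \st=\max\{1,\st(\Fb,1/(2T))\}.
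\]
Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Main Results}\label{sec:main}

Algorithm~\ref{alg} explores for fewer than $2N$ rounds and then commits to a policy. While exploring, it plays uniformly among the arms that may still be optimal. The offsets make near-ties rare, so this costs about $N^{1/3}$ if the star number is small. It costs far less if the eluder dimension is small.

Exploration produces \emph{pilot} estimates $\hat f_a$ whose root mean square error on the relevant contexts is $\delta\approx N^{-1/2}$. If these estimates were independent of the offsets, playing greedily would lose about $\delta^2$ per round. But the data were collected in a way that depends on the offsets, so the error may be concentrated at the decision boundary. An error of $\delta^{2/3}$ on a boundary layer of mass $\delta^{2/3}$ loses $\delta^{4/3}$ per round. With that loss, no choice of $N$ gives a bound better than $T^{1/3}$.

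The second phase restores the loss $\delta^2$. For each arm and each scale $\eps$ in
\[
\Sc=\{2^{-k}:1\le k\le\lceil\log_2T\rceil\},
\]
it replaces the pilot by a random function that roughly agrees with it where the arm is nearly optimal. Balancing $N^{1/3}$ against $T/N$ then gives $T^{1/4}$. In the algorithm, $C_1$ and $C_2$ are sufficiently large absolute constants, and $\|\cdot\|_N$ is the root mean square over the contexts of the last epoch.

\begin{algorithm}[t]
\caption{Eliminate, Resample, Commit}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a power of two $N$ with $32\le N\le T/4$. Set $\delta=C_2K\sqrt{L/N}$ and $V_a\leftarrow\F$ for all $a$.
\STATE \emph{Phase 1 (eliminate)}
\FOR{epochs of length $n=16,32,\dots,N$}
\STATE $A(x)\leftarrow\{a:\ \sup_{g\in V_a}g(x)-c_a(x)\ge\max_{a'}(\inf_{g\in V_{a'}}g(x)-c_{a'}(x))\}$
\STATE For $n$ rounds, play $a_t$ uniformly from $A(x_t)$. Let $\mathcal T_a$ be those rounds with $a_t=a$.
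\IF{$n<N$}
\STATE For each $a$, let $\tilde f_a\in\F$ minimize $\sum_{t\in\mathcal T_a}(g(x_t)-r_t)^2$ over $g\in\F$ to within $1$.
\STATE $V_a\leftarrow\{g\in V_a:\sum_{t\in\mathcal T_a}(g(x_t)-\tilde f_a(x_t))^2\le C_1L\}$, unless this set is empty.
\ENDIF
\ENDFOR
\STATE \emph{Phase 2 (resample)}
\STATE Pick $\hat f_a\in V_a$ without using the last epoch, and put $\hat\mu_a=\hat f_a-c_a$.
\STATE Using only the contexts of the last epoch, pick a $1/T$-cover $G\subset\F$ on them with $|G|\le\cN$.
\STATE Let $\pi$ be the law of $g_0+u$, with $g_0$ uniform on $G$ and $u$ independent with density $e^{-|u|}/2$.
\FOR{each arm $a$ and each $\eps\in\Sc$}
\STATE $\hat S\leftarrow\{x:\ a\in A(x),\ \hat\mu_a(x)\ge\max_{a'\in A(x)}\hat\mu_{a'}(x)-10\eps\}$
\STATE $\hat\ell(g)\leftarrow\|\min\{|g-\hat f_a|,\eps\}\,\one_{\hat S}\|_N$
\STATE Draw $g_{a,\eps}$ from the law proportional to $e^{-\hat\ell(g)/\delta}\,\pi(dg)$.
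\ENDFOR
\STATE \emph{Phase 3 (commit)}
\FOR{each remaining round, with context $x$}
\STATE $B\leftarrow A(x)$
\STATE For $\eps\in\Sc$ in decreasing order, keep in $B$ only the arms whose value $g_{a,\eps}(x)-c_a(x)$ is within $2\eps$ of the largest in $B$.
\STATE Play any arm of $B$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every class $\F$ and every choice of the adversary, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R(T)\le CK^3L^4\left(\min\Big\{\frac{\el}{\sigma},\ \Big(\frac{N\st^2}{\sigma}\Big)^{1/3},\ N\Big\}+\frac{T}{\sigma N}\right).
\end{equation}
Consequently, if $\sigma\ge T^{-1/2}$,
\begin{equation}\label{eq:psi}
R^*(T)\le CK^3L^4\,\Psi,\qquad
\Psi=\min\Big\{\frac{\el}{\sigma},\ \sqrt{\frac{\st}{\sigma}}\;T^{1/4},\ \sqrt{\frac T\sigma}\Big\}.
\end{equation}
\end{theorem}

For the converse, call $\F$ \emph{scalable} if $\alpha+\beta g\in\F$ whenever $g\in\F$, $|\beta|\le1$ and $\alpha+\beta g$ takes values in $[0,1]$. This says that the baseline, sign and strength of an effect are not known in advance.

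\begin{theorem}\label{th:lower}
Let $\F$ be scalable, $\sigma\le1/8$ and $\gamma>0$. There is $c>0$, depending only on $\gamma$, such that for all sufficiently large $T$:
\begin{enumerate}
\item[(a)] if $\el(\F,\gamma)=\infty$, then $R^*(T)\ge c\,T^{1/4}/\sqrt\sigma$;
\item[(b)] if $\st(\F,\gamma)=\infty$, then $R^*(T)\ge c\sqrt T$.
\end{enumerate}
This holds even if the learner is told $\D$ and the offsets.
\end{theorem}

The two theorems leave no case open for \emph{subgroup models}. Let $\cH$ be a nonempty class of functions from $\X$ to $\{0,1\}$, and put
\[
\F_\cH=\{x\mapsto\alpha_{h(x)}:\ h\in\cH,\ \alpha_0,\alpha_1\in[0,1]\}.
\]
We take $\cH$ closed under complements, which does not change $\F_\cH$. Write $\el(\cH)$ and $\st(\cH)$ for its dimensions at scale $1/2$. For binary functions, \eqref{eq:dim} says that $g_i$ differs from $f$ at $x_i$ and agrees with $f$ at every point in the sum.

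\begin{theorem}\label{th:tri}
Let $\cH$ have finite VC dimension, let $\F=\F_\cH$, and fix $K\ge2$ and $\sigma\le1/8$. As $T\to\infty$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\cH$ is finite, and $R^*(T)=O(\log^4T)$.
\item[(b)] $\cH$ is infinite, $\st(\cH)<\infty$, and $\Omega(T^{1/4})\le R^*(T)\le O(T^{1/4}\log^4T)$.
\item[(c)] $\st(\cH)=\infty$, and $\Omega(\sqrt T)\le R^*(T)\le O(\sqrt T\log^4T)$.
\end{enumerate}
\end{theorem}

\subsection{Examples of Scaling with $d$ and $T$}

\paragraph{Linear and Generalized Linear Payoffs.} Take contexts and parameters of bounded norm in $\mathbb R^d$. Affine functions have $\el=O(d\log T)$~\cite{rvr} and $L=O(d\log(KT))$. In the visible model, the same holds for generalized linear models whose link has a derivative bounded above and away from zero. So Example~1 has regret $\mathrm{poly}(K,d,\log T)/\sigma$ under every context distribution.

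\paragraph{Linear Payoffs with One Break.} Let $\X$ be the set of rational points of the unit ball. Let $\F$ consist of the $[0,1]$-valued functions that are affine, with slope of norm at most $1$, on each side of a threshold on one coordinate. This class is scalable and contains infinitely many binary functions, so $\el(\F,1/2)=\infty$ by Lemma~\ref{lem:binary} below.

Its star number is small. Given a star, keep a $1/(4d)$ fraction of it in which the points lie on one side of the break of $f$, all $g_i$ break on the same coordinate, and each $x_i$ lies on the same side, say the upper one, of the break of $g_i$. Sort the points in decreasing order of that coordinate. Then $g_i-f$ is a single affine function on $x_1,\dots,x_i$, so we have an eluder sequence of bounded affine functions. Hence $\st=O(d^2\log T)$. One unknown break therefore raises the optimal regret from polylogarithmic to $T^{1/4}$, up to $\mathrm{poly}(K,d,\log T)$ factors for fixed $\sigma$.

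\paragraph{Intervals.} Intervals can isolate any one of finitely many points on a line, so their star number is infinite. Example~3 falls under Theorem~\ref{th:tri}(c), and smoothing does not improve its exponent.

\paragraph{Thresholds on One of $d$ Features.} Example~2 shows that the first two terms of \eqref{eq:psi} have the right dependence on $\el$, $\st$, $\sigma$ and $T$ simultaneously.

\begin{theorem}\label{th:stump}
Let $\X=\{0,1,\dots,q\}^d$, where $q\ge1$ may be infinite. Let $\cH$ consist of the functions $\one\{x^{(i)}\ge k\}$, for $i\le d$ and $1\le k\le q$, and their complements. If $\sigma\le1/8$ and $6d\le\sigma\sqrt T$, then for $\F=\F_\cH$,
\[
\frac1C\ \le\ \frac{R^*(T)}{\min\{dq/\sigma,\ \sqrt{d/\sigma}\,T^{1/4}\}}\ \le\ CK^3\log^4(KdT).
\]
\end{theorem}

\subsection{Choosing $N$}

The algorithm needs no information about $\D$. By \eqref{eq:main}, taking $N$ of order $T$, $T^{3/4}$ or $T^{1/2}$ gives the three rates in $T$ without knowing $\sigma$ or the values of the dimensions. The sharper bound \eqref{eq:psi} uses $N$ of order $T/(\sigma\Psi)$.

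\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

The sets $V_a$ only shrink, so the sets $A(x)$ only shrink. They are never empty. Since $f_a\in\F$, every arm in the initial set $A(x)$ has gap at most $2$. Hence no round costs more than $2$.

\subsection{Concentration}

Write $\E_n$ for the average over an i.i.d.\ sample of size $n$, and $\|v\|_n^2=\E_nv^2$. We use the following published result.

\begin{lemma}[{\cite[Theorem 6]{mp}}]\label{lem:mp}
Let $n\ge16$ and $p\in(0,1)$. Suppose a class of $[0,1]$-valued functions has, on any $2n$ points, a $1/n$-cover in the maximum norm of size at most $M$. Put $\Lambda=\log(10M/p)$. With probability at least $1-p$, every $\phi$ in the class satisfies
\[
\E\phi-\E_n\phi\le\sqrt{18\,\mathrm{Var}_n(\phi)\Lambda/n}+15\Lambda/(n-1),
\]
where $\mathrm{Var}_n$ is the unbiased sample variance.
\end{lemma}

Suppose that $\Lambda\le CL$. For a class of $[-1,1]$-valued functions $\phi$, applying the lemma to $(1\pm\phi)/2$ gives
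\begin{equation}\label{eq:bern}
|\E\phi-\E_n\phi|\le C\big(\|\phi\|_n\sqrt{L/n}+L/n\big).
\end{equation}
Take $\phi=v^2$ with $|v|\le1$, so that $\|\phi\|_n\le\|v\|_n$. Divide \eqref{eq:bern} by $\|v\|+\|v\|_n$, which dominates both $\|v\|_n$ and $|\|v\|-\|v\|_n|$. Solving the resulting quadratic inequality gives
\begin{equation}\label{eq:norm}
\big|\|v\|-\|v\|_n\big|\le C\sqrt{L/n}.
\end{equation}

Given the offsets and the past, the triples $(x_t,a_t,r_t)$ of an epoch are i.i.d. In each epoch and for each arm $a$, we apply
\begin{itemize}
\item \eqref{eq:bern} to $(r_t-f_a(x_t))(g-f_a)(x_t)\one\{a_t=a\}$, for $g\in\F$;
\item \eqref{eq:norm} to $(g-g')(x_t)\one\{a_t=a\}$, for $g,g'\in\F$.
\end{itemize}
In the last epoch, $\hat f_a$ and $\hat S$ are determined by the past. There we also apply
\begin{itemize}
\item \eqref{eq:norm} to $\min\{|g+u-\hat f_a|,\eps\}\one_{\hat S}$, for $g\in\F$ and $u\in\mathbb R$, for each $a$ and $\eps$;
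\item \eqref{eq:norm} to $g-f_a^\circ$, for $g\in\F$, for each $a$.
\end{itemize}
In the third family, $|u|>2$ gives the same function as $u=2$. As $n\le T/4$, each application has $M\le5T\cN^2$. There are $O(K\log T)$ applications. So with $\Lambda\le CL$, they all hold with probability at least $1-1/T$. We call a run \emph{good} at a given time if these inequalities hold for all completed epochs.

\begin{lemma}\label{lem:vs}
Suppose the run is good at the start of an epoch of length $n\ge32$. Then $f_a\in V_a$ for all $a$, the set $A(x)$ of that epoch contains all arms optimal at $x$, and
\[
\|(g-f_a)\one\{a\in A(\cdot)\}\|^2\le\rho_n^2:=CKL/n\qquad\text{for all }a\text{ and all }g\in V_a.
\]
\end{lemma}

\begin{proof}
Consider a completed epoch of length $n'$, and let
$W^2=\sum_{t\in\mathcal T_a}(\tilde f_a-f_a)^2(x_t)$. The definition of $\tilde f_a$ and \eqref{eq:bern} give
\[
W^2\le1+2\sum_{t\in\mathcal T_a}(r_t-f_a(x_t))(\tilde f_a-f_a)(x_t)\le C(W\sqrt L+L).
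\]
So $W^2\le C_1L$ if $C_1$ is large enough, and $f_a$ stays in $V_a$. It follows that optimal arms stay in $A(x)$.

Now take the preceding epoch, with $n'=n/2$. By the triangle inequality, every surviving $g$ has $\sum_{t\in\mathcal T_a}(g-f_a)^2(x_t)\le4C_1L$. By \eqref{eq:norm}, the mean of $(g-f_a)^2(x_t)\one\{a_t=a\}$ under that epoch's policy is at most $CL/n$. That policy played $a$ with probability at least $1/K$ at every $x$ whose current set $A(x)$ contains $a$. \qed
\end{proof}

\subsection{The Cost of Exploring}

For $m=1$, the next lemma bounds a disagreement coefficient by the star number, in the spirit of~\cite{hy,frsx}.

\begin{lemma}\label{lem:layers}
Let $U_1,\dots,U_m\subset\X$ be disjoint, and let $f\in\Fb$, $\eps\ge1/(2T)$ and $\rho>0$. Suppose that for each $j$ and each $x\in U_j$ there is $g_x\in\Fb$ with
\[
|g_x(x)-f(x)|>\eps,\qquad\|(g_x-f)\one_{U_1\cup\dots\cup U_j}\|\le\rho .
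\]
Then $\sum_j\D(U_j)\le4\el\rho^2/\eps^2$. If $m=1$, then $\el$ may be replaced by $\st$.
\end{lemma}

\begin{proof}
Draw $k=\lfloor\eps^2/(2\rho^2)\rfloor+1$ independent contexts $y_1,\dots,y_k$ from $\D$. Retain $y_i$ if it lies in some $U_j$ and
\[
\sum_{i'\ne i}(g_{y_i}-f)^2(y_{i'})\,\one\{y_{i'}\in U_1\cup\dots\cup U_j\}\le\eps^2 .
\]
Given $y_i\in U_j$, the sum has mean at most $(k-1)\rho^2\le\eps^2/2$. By Markov's inequality, the expected number of retained points is at least $\frac k2\sum_j\D(U_j)$. Sorted by $j$, the retained points and their functions form an eluder sequence. If $m=1$ they form a star. Since $k\ge\eps^2/(2\rho^2)$, the claim follows. \qed
\end{proof}

\begin{lemma}\label{lem:explore}
The expected regret of Phase~1 is at most
\[
CK^2L^3\min\{\el/\sigma,\ (N\st^2/\sigma)^{1/3},\ N\}.
\]
\end{lemma}

\begin{proof}
The third bound holds because the phase has fewer than $2N$ rounds. The first epoch costs at most $32$. Fix an epoch of length $n\ge32$ and put $w_a(x)=\sup_{g\in V_a}|g(x)-f_a(x)|$. If the run is good at its start, let
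\[
U_{a,\eps}=\{x:\ a\in A(x),\ |z_a(x)|\le4\eps,\ w_a(x)>\eps\}.
\]
Otherwise let $U_{a,\eps}=\emptyset$.

Suppose that in a good run an arm $a\in A(x)$ has gap $\Delta>2/T$, and let $a^*$ be optimal at $x$. The definition of $A(x)$ gives $\Delta\le w_a(x)+w_{a^*}(x)$. Also $z_a(x)=-\Delta$ and $0\le z_{a^*}(x)\le\Delta$. Choose $\eps\in\Sc$ with $2\eps<\Delta\le4\eps$. Then $x\in U_{a,\eps}\cup U_{a^*,\eps}$. Allowing for runs that are not good, the expected regret of the epoch is at most
\begin{equation}\label{eq:epoch}
\frac{4n}{T}+\sum_a\sum_{\eps\in\Sc}4n\eps\,\E\,\D(U_{a,\eps}).
\end{equation}

Fix $a$ and $\eps$. Lemma~\ref{lem:vs} and Lemma~\ref{lem:layers} with $m=1$ give
\begin{equation}\label{eq:starb}
\D(U_{a,\eps})\le4\st\rho_n^2/\eps^2 .
\end{equation}
For a second bound, fix all offsets except $b_a$. Then $z_a=z^\circ+b_a$ for a fixed function $z^\circ$. Take $\beta\in[0,9\eps)$. For each $j\ge1$ with $\beta_j:=\beta+9\eps(j-1)\le\sigma$, consider an independent run with $b_a=\beta_j$, and let $U_j$ be its set $U_{a,\eps}$.

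The sets $U_j\subset\{|z^\circ+\beta_j|\le4\eps\}$ are disjoint. For $i<j$ we have $z^\circ+\beta_j\ge5\eps$ on $U_i$, so in run $j$ arm $a$ is optimal on $U_i$. Hence, if run $j$ is good, its set $\{x:a\in A(x)\}$ contains $U_1\cup\dots\cup U_j$. By Lemma~\ref{lem:vs}, the hypothesis of Lemma~\ref{lem:layers} holds with $f=f_a^\circ$ and $\rho=\rho_n$. (In the hidden model, a witness $g\in V_a$ from run $j$ is replaced by $g-\beta_j\in\Fb$.) Therefore
\[
\sum_j\D(U_j)\le\min\{1,4\el\rho_n^2/\eps^2\}.
\]
Taking expectations and integrating over $\beta$ gives
\begin{equation}\label{eq:eludb}
\E\,\D(U_{a,\eps})\le\frac{9\eps}{\sigma}\min\{1,4\el\rho_n^2/\eps^2\}.
\end{equation}
By \eqref{eq:starb}, \eqref{eq:eludb} and the inequality $\min\{x,y\}\le x^{1/3}y^{2/3}$,
\[
n\eps\,\E\,\D(U_{a,\eps})\le CKL\min\Big\{\frac\el\sigma,\frac{n\eps^2}{\sigma},\frac\st\eps\Big\}
\le CKL\min\Big\{\frac\el\sigma,\Big(\frac{N\st^2}{\sigma}\Big)^{1/3}\Big\}.
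\]
Insert this in \eqref{eq:epoch}. There are $K$ arms, $O(L)$ scales and $O(L)$ epochs. \qed
\end{proof}

\subsection{The Cost of Committing}

From now on $A(x)$ is the set used in the last epoch, and ``good'' refers to the end of Phase~1. Define
\[
M_{a,\eps}=\D\{x:\ a\in A(x),\ |z_a(x)|\le8\eps,\ |g_{a,\eps}(x)-f_a(x)|>\eps\}.
\]

\begin{lemma}\label{lem:commit}
In a good run, given Phases~1 and~2, each round of Phase~3 has expected regret at most $4/T+\sum_a\sum_{\eps\in\Sc}8\eps M_{a,\eps}$.
\end{lemma}

\begin{proof}
Fix $x$. Call the step at scale $\eps$ \emph{accurate} if, when it begins, either $|B|=1$ or $|g_{a,\eps}(x)-f_a(x)|\le\eps$ for all $a\in B$. Initially $B$ contains an optimal arm. If $B$ contains an optimal arm before an accurate step, then it still does afterwards, and all survivors have gap at most $4\eps$. So if every step is accurate, the regret is at most $4/T$.

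Otherwise let $\eps$ be the scale of the first inaccurate step. When it begins, $B$ has at least two arms, and all have gap at most $8\eps$. (For $\eps=1/2$ this holds because gaps are at most $2$.) Thus the regret is at most $8\eps$, and $|z_a(x)|\le8\eps$ for every $a\in B$. Some $a\in B$ has error greater than $\eps$, so $x$ is counted in $M_{a,\eps}$. \qed
\end{proof}

For the pilot, Chebyshev's inequality would bound the corresponding mass by $\delta^2/\eps^2$. The next lemma shows that resampling gains a factor of $\eps$, however the pilot depends on the offsets. It is the central step of the proof.

\begin{lemma}\label{lem:resample}
For every $a$ and $\eps\in\Sc$,
\[
\E\big[M_{a,\eps}\one\{\text{good}\}\big]\le C\Big(\frac{L^2\delta^2}{\sigma\eps}+\frac1{T^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $\tau(v)=\min\{|v|,\eps\}$ and $\zeta(x)=\max_{a'\in A(x)}|\hat f_{a'}(x)-f_{a'}(x)|$. If $C_2$ is large enough, Lemma~\ref{lem:vs} and \eqref{eq:norm} show that a good run has three properties:
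\begin{enumerate}
\item[(P1)] $\|\zeta\|^2\le K\rho_N^2\le\delta^2$;
\item[(P2)] $\big|\hat\ell(g)-\|\tau(g-\hat f_a)\one_{\hat S}\|\big|\le\delta$ for all $g\in G+\mathbb R$;
\item[(P3)] some $g_0\in G$ has $\|g_0-f_a^\circ\|\le\delta$.
\end{enumerate}
Condition on the offsets other than $b_a$ and on the contexts of the last epoch. This fixes $G$ and $z^\circ=z_a-b_a$, and $b_a$ remains uniform. It also decides (P3), so we may assume that (P3) holds.

\smallskip\noindent\emph{Step 1: a potential along the offset.}
Let $\pi^\circ$ be the law of $v=g-f_a^\circ$ for $g\sim\pi$. For $y\in\mathbb R$ define
\[
\ell_y(v)=\|\tau(v)\one\{z^\circ+y\ge0\}\|,\qquad
\Phi(y)=-\log\int e^{-\ell_y(v)/\delta}\,\pi^\circ(dv).
\]
The function $\Phi$ depends neither on $b_a$ nor on the pilot. It is nonnegative and nondecreasing. With $g_0$ from (P3), the functions $v=g_0+u-f_a^\circ$ with $|u|\le1/T$ have norm at most $2\delta$. Their total $\pi^\circ$-mass is at least $1/(2T\cN)$. Hence
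\begin{equation}\label{eq:phi}
0\le\Phi\le2+\log(2T\cN)\le2L .
\end{equation}
Put $\eta(b_a)=\Phi(b_a+12\eps)-\Phi(b_a-9\eps)\ge0$. Since $\Phi$ is monotone, \eqref{eq:phi} gives
\begin{equation}\label{eq:eta}
\E\,\eta(b_a)\le\frac1\sigma\int_{\mathbb R}\big(\Phi(y+21\eps)-\Phi(y)\big)\,dy\le\frac{42L\eps}{\sigma}.
\end{equation}

\smallskip\noindent\emph{Step 2: comparing the learner's loss with $\ell_y$.}
Fix $b_a$ and a good run of Phase~1. Define
\[
S=\big(\hat S\cap\{\zeta\le\eps\}\big)\cup\{x:a\in A(x),\ z_a(x)\ge-8\eps\},
\qquad\ell(v)=\|\tau(v)\one_S\|.
\]
Recall that $A(x)$ contains all optimal arms. So where $\zeta\le\eps$, the pilot estimates the gap of each arm of $A(x)$ to within $2\eps$. It follows that $S$ and $\hat S$ coincide on $\{\zeta\le\eps\}$, and that
\begin{equation}\label{eq:sandwich}
\{z_a\ge9\eps\}\subset S\subset\{z_a\ge-12\eps\}.
\end{equation}
For every $g$ we have, pointwise,
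\[
|\tau(g-\hat f_a)\one_{\hat S}-\tau(g-f_a)\one_S|\le\zeta .
\]
Where $\zeta\le\eps$, this holds because the two sets coincide and $\tau$ is $1$-Lipschitz. Elsewhere it holds because both terms lie in $[0,\eps]$. By (P1) and (P2),
\[
|\hat\ell(g)-\ell(g-f_a)|\le2\delta .
\]

For $g\sim\pi$, the law of $g-f_a$ equals $\pi^\circ$ in the visible model. In the hidden model it is obtained by shifting $u$ by $b_a\le1$, so its density with respect to $\pi^\circ$ lies in $[e^{-1},e]$. In both cases, the law of the error $g_{a,\eps}-f_a$ is therefore at most $e^6Q$, where
\[
Q(dv)=Z^{-1}e^{-\ell(v)/\delta}\pi^\circ(dv),\qquad Z=\int e^{-\ell(v)/\delta}\pi^\circ(dv).
\]

\smallskip\noindent\emph{Step 3: boundary errors increase the potential.}
Write $\ell_-=\ell_{b_a-9\eps}$. By \eqref{eq:sandwich}, $\ell_-\le\ell\le\ell_{b_a+12\eps}$. In particular $Z\ge e^{-\Phi(b_a+12\eps)}\ge e^{-2L}$. Jensen's inequality gives
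\begin{equation}\label{eq:jensen}
\E_Q\frac{\ell-\ell_-}{\delta}\le\log\E_Q\,e^{(\ell-\ell_-)/\delta}
=\log\frac{e^{-\Phi(b_a-9\eps)}}{Z}\le\eta(b_a).
\end{equation}
Moreover, $Q(\ell>4L\delta)\le e^{-4L}/Z\le e^{-2L}\le T^{-2}$.

Let $M(v)$ be the mass of $\{x:a\in A(x),\ |z_a(x)|\le8\eps,\ |v(x)|>\eps\}$. This set lies in $S\setminus\{z_a\ge9\eps\}$, and $\tau(v)=\eps$ on it. Hence
\[
\eps^2M(v)\le\ell(v)^2-\ell_-(v)^2\le2\ell(v)\big(\ell(v)-\ell_-(v)\big).
\]
Use this bound when $\ell(v)\le4L\delta$, and $M(v)\le1$ otherwise. With \eqref{eq:jensen} we obtain
\[
\E_QM\le8L\delta^2\eta(b_a)/\eps^2+T^{-2}.
\]
The right side does not depend on the pilot. Multiply by $e^6$ and average over $b_a$ using \eqref{eq:eta}. \qed
\end{proof}

\subsection{Completing the Proof}

Runs that are not good contribute at most $2$ to the expected regret of Phase~3. By Lemmas~\ref{lem:commit} and~\ref{lem:resample}, that regret is at most
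\[
6+CT\sum_a\sum_{\eps\in\Sc}\Big(\frac{L^2\delta^2}{\sigma}+\frac{\eps}{T^2}\Big)\le CK^3L^4\frac{T}{\sigma N}.
\]
Adding Lemma~\ref{lem:explore} proves \eqref{eq:main}.

Now let $\sigma\ge T^{-1/2}$, so that $\sigma\Psi\ge1$. If $T/(4\sigma\Psi)<32$, then playing from the initial sets $A(x)$ costs at most $2T\le256\Psi$. Otherwise let $N$ be the largest power of two not exceeding $T/(4\sigma\Psi)$. Then $32\le N\le T/4$ and $T/(\sigma N)\le8\Psi$.

It remains to see that the minimum in \eqref{eq:main} is at most $\Psi$. This is clear if $\Psi=\el/\sigma$. If $\Psi^4=T\st^2/\sigma^2$, then $N\st^2/\sigma\le\Psi^3$. If $\Psi^2=T/\sigma$, then $N\le\Psi$. This proves \eqref{eq:psi}. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

All our lower bounds come from one configuration. Let $0<\kappa\le1$. An \emph{$m\times s$ grid of contrast $\kappa$} consists of distinct contexts $x_{k,i}$ and functions $v_{k,i}$, for $k\le m$ and $i\le s$. Each $v_{k,i}$ has the form $\pm(g-\alpha)$ with $g\in\F$ and $\alpha\in[0,1]$, and
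\begin{enumerate}
\item[(G1)] $v_{k,i}(x_{k,i})\ge\kappa$;
\item[(G2)] $|v_{k,i}(x_{k',i'})|\le1/T$ whenever $k'<k$;
\item[(G3)] $\sum_iv_{k,i}(x)^2\le2$ for every $k$ and every grid context $x$.
\end{enumerate}
We call $k$ the \emph{level} of $x_{k,i}$.

The offsets will place the decision boundary at a random level. A learner that tests for an effect just beyond the boundary pays for the test wherever the boundary falls. A learner that skips the test at some level fails on an instance whose effect begins at that level.

\begin{lemma}\label{lem:grid}
Let $\F$ be scalable and $\sigma\le1/8$. If $\F$ has an $m\times s$ grid of contrast $\kappa$ and $6m^2s\le\kappa\sigma\sqrt T$, then
\[
R^*(T)\ge\frac{\kappa^2ms}{36000\,\sigma},
\]
even for a learner that is told $\D$ and the offsets.
\end{lemma}

\begin{proof}
Put $n=ms$, $\eps=\kappa\sigma/(6m)$ and $\lambda=3\eps/\kappa\le1/16$. The hypothesis says that $\eps^2T\ge n^2$.

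Let $\D$ be uniform on the grid and let rewards be Bernoulli. Set $c_1^\circ(x_{k,i})=3\eps k$, $c_2^\circ=0$, and $c_a^\circ=1$ for $a\ge3$. Set $f_a^\circ=1/2$ for $a\ge2$. Arms $a\ge3$ are then always worse than arm~2. The \emph{null instance} has $f_1^\circ=1/2$, and \emph{instance $(k,i)$} has $f_1^\circ=1/2+\lambda v_{k,i}$. By scalability these instances are allowed in both models, and all mean rewards lie in $[1/4,3/4]$.

Fix a policy. Let $R_0(b)$ and $R_{k,i}(b)$ be its regrets on these instances given the offsets $b$. Let $R$ be the largest of its $n+1$ smoothed regrets. Define the disjoint events
\[
J_k=\{(3k-2)\eps\le b_1-b_2\le(3k-1)\eps\},\qquad k\le m .
\]
The density of $b_1-b_2$ is at least $1/(2\sigma)$ on $[0,\sigma/2]$, and $3m\eps\le\sigma/2$. So each $J_k$ has probability at least $\eps/(2\sigma)$. We claim that for every $b\in J_k$,
\begin{equation}\label{eq:either}
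R_0(b)\ge\frac{\eps s}{1000\lambda^2}\qquad\text{or}\qquad\frac1s\sum_iR_{k,i}(b)\ge\frac{\eps T}{4n}.
\end{equation}

Fix $b\in J_k$ and suppose the first inequality fails. Write $\E_0$ for expectation under the null instance given $b$, and put
\[
I_i=\E_0\sum_t\one\{a_t=1\}\,v_{k,i}(x_t)^2 .
\]
Under the null instance, each play of arm~1 at level $k$ or higher costs at least $\eps$. By (G2) and (G3),
\[
\frac1s\sum_iI_i\le\frac{2R_0(b)}{\eps s}+\frac1T\le\frac1{250\lambda^2},
\]
where we used $T\ge2$ and $\lambda\le1/16$. So at least half of the indices $i$ have $I_i\le1/(125\lambda^2)$. Fix one of them.

Bernoulli laws with means $p,p'\in[1/4,3/4]$ have relative entropy at most $6(p-p')^2$. By the chain rule, the relative entropy between the histories under the null instance and instance $(k,i)$ is at most $6\lambda^2I_i\le6/125$. By Pinsker's inequality, their total variation distance is less than $1/4$.

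Let $p_t$ be the probability, given the history before round $t$, that the policy would play arm~1 at $x_{k,i}$. Put $\bar p=\frac1T\sum_tp_t$. By (G1),
\[
\E_0\,\bar p\le\frac nT\cdot\frac{I_i}{\kappa^2}\le\frac{n}{1125\,\eps^2T}\le\frac14 .
\]
Hence $\bar p$ has mean at most $1/2$ under instance $(k,i)$. In that instance, arm~1 beats every other arm at $x_{k,i}$ by at least $\lambda\kappa-2\eps=\eps$. Thus $R_{k,i}(b)\ge\eps T/(2n)$, which proves \eqref{eq:either}.

Suppose that for every $k$ the first inequality in \eqref{eq:either} holds on a part of $J_k$ of probability at least $\eps/(4\sigma)$. Then
\[
R\ge m\cdot\frac{\eps}{4\sigma}\cdot\frac{\eps s}{1000\lambda^2}=\frac{\kappa^2ms}{36000\,\sigma}.
\]
Otherwise, for some $k$ the second inequality holds with probability at least $\eps/(4\sigma)$. Then $R\ge\eps^2T/(16\sigma n)\ge ms/(16\sigma)$. \qed
\end{proof}

We now extract grids from long eluder sequences and stars. Let $T\ge1/\gamma$ and $\kappa=\gamma/2$. Suppose $\F$ has arbitrarily long eluder sequences, or arbitrarily long stars, at scale $\gamma$. In \eqref{eq:dim} we have $\eps<1$, because the functions take values in $[0,1]$. By the pigeonhole principle, there are arbitrarily long ones with $|f(x_i)-\alpha|\le1/(2T)$ for all $i$, for some $\alpha\in[0,1]$.

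Join $i$ to $j$ if $j$ occurs in the sum in \eqref{eq:dim} for $i$ and $|g_i(x_j)-f(x_j)|>1/(2T)$. Each $i$ creates at most $4T^2$ edges, so the average degree is at most $8T^2$. By Tur\'an's theorem, some independent set contains a $1/(8T^2+1)$ fraction of the indices. Restrict to it, and put $v_i=\pm(g_i-\alpha)$ with the sign that makes $v_i(x_i)$ positive. Then $v_i(x_i)\ge\gamma-1/(2T)\ge\kappa$. Also $|v_i(x_j)|\le1/T$ for every $j$ in the sum for $i$.

In case (a), this gives an $m\times1$ grid for every $m$. Apply Lemma~\ref{lem:grid} with $m=\lfloor(\kappa\sigma\sqrt T/6)^{1/2}\rfloor$. In case (b), it gives a $1\times s$ grid for every $s\le T$, since the sum in (G3) is at most $1+s/T^2$. Apply Lemma~\ref{lem:grid} with $s=\lfloor\kappa\sigma\sqrt T/6\rfloor$. For large $T$ these choices give the two claimed bounds. \qed

\section{Proofs of Theorems~\ref{th:tri} and~\ref{th:stump}}\label{sec:sub}

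The first statement of the next lemma is known~\cite{hanneke}. We include its short proof.

\begin{lemma}\label{lem:binary}
A binary class $\cH$ has $\el(\cH)=\infty$ if it is infinite, and $\el(\cH)\le|\cH|$ if it is finite. If $\cH$ is closed under complements and $\F=\F_\cH$, then for all $\gamma>0$,
\[
\el(\Fb,\gamma)\le2\el(\cH),\qquad\st(\Fb,\gamma)\le2\st(\cH).
\]
\end{lemma}

\begin{proof}
Suppose $\cH_0=\cH$ is infinite. Given an infinite $\cH_{i-1}$, choose $x_i$ on which its members disagree, and split it by the value at $x_i$. Let $\cH_i$ be an infinite part, and take $g_i$ from the other part. With any $f\in\cH_n$, the first $n$ pairs form an eluder sequence. For finite $\cH$, note that the functions $g_i$ of an eluder sequence are distinct.

Now take an eluder sequence or a star in $\Fb$. Its functions $f$ and $g_i$ depend on $x$ only through $h_0(x)$ and $h_i(x)$ respectively, for some $h_0,h_i\in\cH$. Keep at least half of the points so that $h_0$ is constant on them. On these points, $g_i-f$ depends only on $h_i$. It exceeds $\eps$ in absolute value at $x_i$, but at no $x_j$ in the sum for $i$. Hence $h_i(x_j)\ne h_i(x_i)$ for all such $j$. Complement $h_i$ if necessary so that $h_i(x_i)\ne h_0(x_i)$. The pairs $(x_i,h_i)$ then form an eluder sequence, or a star, in $\cH$. \qed
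\end{proof}

\paragraph{Proof of Theorem~\ref{th:tri}.}
By Sauer's lemma and a grid of values for $\alpha_0,\alpha_1$, we have $L=O(\log T)$. The conditions on $\cH$ in the three cases are exclusive and exhaustive, because a finite class has a finite star number. The upper bounds follow from \eqref{eq:psi} and Lemma~\ref{lem:binary}. The class $\F_\cH$ is scalable and contains $\cH$. So the lower bounds follow from Lemma~\ref{lem:binary} and Theorem~\ref{th:lower} with $\gamma=1/2$. \qed

\paragraph{Proof of Theorem~\ref{th:stump}.}
Here $\cN\le2d(2T+1)(T+1)^2$ and $\el(\cH)\le2dq$. The class $\cH$ is a union of $2d$ chains under the pointwise order. In a star with center $f$, two functions $g_i,g_j$ with $f(x_i)=f(x_j)$ are incomparable. So each chain contributes at most two functions, and $\st(\cH)\le4d$. The upper bound follows from \eqref{eq:psi} and Lemma~\ref{lem:binary}.

For the lower bound, let $x_{k,i}$ have $i$th coordinate $k$ and all other coordinates zero. Let $v_{k,i}(x)=\one\{x^{(i)}\ge k\}$. For any finite $m\le q$, this is an $m\times d$ grid of contrast $1$. Apply Lemma~\ref{lem:grid} with
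$m=\min\{q,\lfloor(\sigma\sqrt T/(6d))^{1/2}\rfloor\}\ge1$. \qed

\section{Conclusions}\label{sec:concl}

For classes of small eluder dimension and entropy, one random offset per arm gives polylogarithmic regret under every context distribution. This fails for richer models, already for a single unknown threshold. There the optimal rate is $T^{1/4}$ if the star number is small, and $\sqrt T$ if it is infinite.

Several questions remain. We have not determined the rate for real-valued classes whose dimensions are finite at every scale but grow polynomially as the scale shrinks. Our lower bounds use context-dependent costs, and a particular class may be easier without them. The powers of $K$ and $L$ have not been optimized. Finally, our guarantees are statistical. Phase~2 samples from a cover of the class, and we do not know whether the rate $T^{1/4}$ can be reached with a regression oracle and memory that does not grow with $T$.

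\end{document}
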